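\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\poly}{\mathrm{poly}(d)}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Self-Distillation Can Learn Features from a Chance-Level Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In self-distillation (SD), a student is trained on a mixture of the given labels and the predictions of a teacher with the same architecture; the teacher gets weight $\xi$. The theory of SD under label noise mostly concerns models with fixed features. We show that with the cross-entropy loss, SD can also make a network \emph{learn features}. We study a two-layer network trained layer by layer on Gaussian inputs in $\R^d$. The true label depends on a few hidden directions and has information exponent $k$, and each of $n$ labels is flipped with probability $(1-\rho)/2$. For targets such as parities, the teacher and the student trained without SD are at chance level whenever $n\rho^2\ll d^k$, however they are regularized. Yet one round of SD with $\xi=9/5$ gives arbitrarily small test error once $n\rho^2\gg d^{k/2}+d^{k-1/2}/\sqrt n$. The reason is that this $\xi>1$ cancels the labels to first order and leaves the square of the teacher's logit, which reveals the hidden directions. We then show that a repeated variant of SD learns \emph{every} fixed multi-index classifier at \emph{every} noise level from $\widetilde O(d^{k^*/2}/\rho^2)$ labels, where $k^*\ge2$ is the leap exponent. This matches the low-degree lower bound up to logarithmic factors.
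\end{abstract}

\section{Introduction}
Knowledge distillation \cite{hinton} trains a student on a teacher's soft predictions together with the given labels. The per-sample objective is
\begin{equation}\label{eq:sd}
\xi\,\ell(\text{teacher's prediction},\ \text{student's prediction})+(1-\xi)\,\ell(\text{given label},\ \text{student's prediction}),
\end{equation}
where $\xi$ is the imitation parameter. In \textbf{self-distillation} (SD) the two models share an architecture, and the student still often beats the teacher \cite{ban}.

Das and Sanghavi \cite{ds} studied this effect under label noise. For ridge regression, they found that the best $\xi$ can exceed $1$, so that the student \emph{anti-learns} the labels, and that optimal SD can beat optimal regularization. For logistic regression with equicorrelated features and $\xi=1$, they gave a range of noise levels in which the student corrects labels that the teacher gets wrong. They left open general $\xi$ with the cross-entropy loss, less rigid data, and the training of a full network.

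Behind these problems is a basic question. Does SD only clean up what the teacher already predicts, or can it let a network learn something that the teacher fails to predict at all? We prove that it can do the latter, and that the gain can be as large as is believed possible for any efficient algorithm.

\medskip
\noindent\textbf{Contributions:}

\noindent\textbf{(a)} In Section~\ref{sec:one}, we analyze one round of SD in a two-layer network. Let $p$ be the flip probability, $\rho=1-2p$, and $k$ the information exponent of the target.
\begin{itemize}
\item The student has arbitrarily small \textbf{test error} once $n\rho^2\gg d^{k/2}+d^{k-1/2}/\sqrt n$, up to logarithmic factors (Theorem~\ref{thm:one}).
\item For scale-invariant targets with $k\ge3$, the teacher has \textbf{chance-level} accuracy whenever $n\rho^2\ll d^k$. So does the same student with $\xi=0$, for every choice of its hyperparameters (Theorem~\ref{thm:chance}).
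\item The mechanism uses both the curvature of the sigmoid and $\xi>1$. It is absent for the squared loss (Remark~\ref{rem:sq}).
\end{itemize}
\textbf{(b)} In Section~\ref{sec:rep}, we repeat SD on residuals and add a control teacher trained on coin flips. This learns \textbf{every} fixed multi-index classifier once $n\rho^2\gg d^{k^*/2}$, with no non-degeneracy assumption (Theorem~\ref{thm:rep}). The dependence on both $d$ and $\rho$ matches the low-degree lower bound (Proposition~\ref{prop:ld}).

\section{Related Work}
For the squared loss with fixed features, SD is a spectral filter \cite{mobahi,ds}. Repeated rounds, sharp asymptotics, and optimality among such filters are studied in \cite{pareek}, \cite{dang1} and \cite{lecoiu}, respectively. Distillation and retraining of linear classifiers are analyzed in \cite{jeong,takanami,javanmard,dang2}. The features are frozen in all these works. Allen-Zhu and Li \cite{azl} show that SD helps a network collect more features on multi-view data, and Panigrahi et al.\ \cite{panigrahi} show that checkpoints of a wider teacher speed up the learning of parities. In both, the teacher learns useful features from the labels. Our teacher learns none, and its accuracy tends to $1/2$.

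For Gaussian single-index models with information exponent $k\ge3$, online SGD on a neuron needs about $d^{k-1}$ samples \cite{bagj}. Landscape smoothing and related modifications reduce this to $d^{k/2}$ \cite{dngl,chen}. Multi-index models are governed by leap exponents \cite{abbe}. Damian, Lee and Bruna \cite{dlb} obtain the rate $d^{k^*/2}$ with a purpose-built sequential spectral estimator, together with a low-degree lower bound. So this rate is not new as a statistical fact. What is new, to our knowledge, is that distillation attains it.

We borrow several ideas. The matrix that appears in our analysis is a close relative of the U-statistic of \cite{dlb}, of tensor unfolding \cite{mr,hss}, and of the average gradient outer product \cite{agop}. The direction-by-direction scheme of Section~\ref{sec:rep} follows \cite{abbe,dlb}. Layer-wise training with weight decay, a bias reset and fresh data for the head follows \cite{dls}. That gradient descent from a small initialization is a power method is also well known \cite{ss}.

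\section{One Round of Self-Distillation}\label{sec:one}
\textbf{Setting:} The input is $x\sim\mathcal N(0,I_d)$ and its true label is
\[
g(x)=h(U^\top x)\in\{-1,1\}.
\]
Here $h:\R^r\to\{-1,1\}$ is a fixed measurable function and $U\in\R^{d\times r}$ is an unknown matrix with orthonormal columns. We observe $g(x)$ flipped independently with probability $p\in[0,1/2)$, so the observed label satisfies $\E[y\mid x]=\rho g(x)$. The test error of a logit function $f$ is $\mathrm{err}(f)=\Pr(g(x)f(x)\le0)$.

Norms and inner products of functions are those of $L^2(\mathcal N(0,I_d))$, and $\|\cdot\|$ is the operator norm for matrices. Let $\cP_j$ be the polynomials of degree at most $j$, and let $\Pi_{\cV}$ be the orthogonal projection onto a space $\cV$. The \emph{information exponent} $k$ is the least $j$ with $\Pi_{\cP_j}g\ne0$. Put $g_k=\Pi_{\cP_k}g$.

\begin{assumption}[\textbf{The Leading Term Involves Every Direction}]\label{asm}
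We have $k\ge2$, and $M:=2\,\E[\nabla g_k\nabla g_k^\top]$ has rank $r$.
\end{assumption}
\noindent The rank condition is automatic for $r=1$. It also holds for the parity $h(z)=\mathrm{sign}(z_1\cdots z_k)$. Section~\ref{sec:rep} removes the assumption.

\medskip
\noindent\textbf{Data:} A \emph{batch} consists of $n$ labeled examples and $N-n$ synthetic Gaussian inputs with the neutral label $y_i=0$. The synthetic inputs carry no information about $g$. They act as a regularizer and as a transfer set. Throughout, we assume
\begin{equation}\label{eq:N}
n\ge d,\qquad n\rho^2\ge1,\qquad N\ge\max(n,\ d^Cn\rho),
\end{equation}
where $C$ is a large constant. The choice $N=d^Cn$ always works. When the noise is high enough that $\rho\le d^{-C}$, we may take $N=n$ and use no synthetic inputs. We write $\E_N$ for the average over a batch and $q_i=(1+y_i)/2$.

\medskip
\noindent\textbf{Network:} The teacher and the student both have the form
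\[
f(x)=b+\sum_{l=1}^m a_l\,\psi(\ip{w_l}{x}+\beta),\qquad W=[w_1,\dots,w_m].
\]
The activation $\psi$ is any polynomial of degree $D$ with $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$ and $\psi^{(j)}(1)\ne0$ for $0\le j\le D$. An example is $t^2/2+t^D$. Let $\Omega\in\R^{d\times m}$ have independent standard Gaussian entries. Let $\sigma$ be the sigmoid, and let $\ell(q,\hat q)=-q\log\hat q-(1-q)\log(1-\hat q)$ for $q\in\R$. Linear probing, denoted $\Probe(W,\lambda)$, sets $b=0$ and $\beta=1$ and returns the network that minimizes
\[
\E_N\,\ell\big(q,\sigma(f(x))\big)+\tfrac\lambda2\|a\|^2\quad\text{over }a\in\R^m.
\]

Given $h$ and a target error $\varepsilon>0$, we choose a large constant $D$, then a width $m$ equal to a large power of $d$, and then a large constant $C$. All limits are as $d\to\infty$, and $n,N,p,U$ may depend on $d$. Put $\Lambda=\log(nd)$.

\medskip
\noindent\textbf{Teacher Model:} The teacher is a linear probe on small random hidden weights:
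\[
f_{\rm T}=\Probe(\delta\Omega,\ \delta^{2k+1}),\qquad\delta=N^{-6}.
\]

\noindent\textbf{Student Model Trained with Self-Distillation:} We soften the teacher with temperature $2$ and a constant logit offset, so its soft label is $\sigma(f_{\rm T}/2-\log2)$. Since $\ell$ is affine in its first argument, \eqref{eq:sd} is the cross-entropy with targets
\begin{equation}\label{eq:t}
t_i=\xi\,\sigma\big(f_{\rm T}(x_i)/2-\log2\big)+(1-\xi)\,q_i .
\end{equation}
The student is trained in two phases.

First, we train the hidden layer on the teacher's batch. Fix $a_l=1$, $\beta=0$ and $b=\sigma^{-1}(\bar t)$, where $\bar t=\E_Nt$. Starting from $\alpha\Omega$, take $J$ gradient steps of size $1$ on $\E_N\ell(t,\sigma(f))+\frac{\lambda_1}2\|W\|_F^2$, and rescale $W$ to unit Frobenius norm. We work in the limit $\alpha\to0$ of vanishing initialization. One step maps $W$ to $(\Gamma+(1-\lambda_1)I)W+O(\|W\|^2)$, so the result is exactly
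\begin{equation}\label{eq:W}
W\propto\big(\Gamma+(1-\lambda_1)I\big)^J\Omega,\qquad\text{where }\ \Gamma:=\E_N\big[(t-\bar t)\,xx^\top\big].
\end{equation}
Second, we fit the head on the noisy labels of a second batch: $f_{\rm S}=\Probe(W,\lambda_2)$.

\subsection{Comparison of Student and Teacher}
\begin{theorem}[\textbf{When Does the Student Learn?}]\label{thm:one}
Suppose Assumption~\ref{asm} holds and
\begin{equation}\label{eq:cond}
n\rho^2\ \ge\ \Big(d^{k/2}+\frac{d^{k-1/2}}{\sqrt n}\Big)\Lambda^C .
\end{equation}
Take $\xi=9/5$, $J=\lceil\log d\rceil$ and $\lambda_2=d^{-C}$. There is a weight decay $\lambda_1$, depending only on $d,k,n,N$, such that $\mathrm{err}(f_{\rm S})\le\varepsilon$ with probability $1-o(1)$.
\end{theorem}

Call $h$ \emph{scale-invariant} if $h(cz)=h(z)$ for all $c>0$. Parities have this property, as does the sign of any ReLU network without biases.

\begin{theorem}[\textbf{Without SD, the Network Is at Chance Level}]\label{thm:chance}
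Suppose $h$ is scale-invariant, $k\ge3$ and $n\rho^2=o(d^k)$. Then each of the following has expected test error at least $\frac12-o(1)$:
\begin{itemize}
\item[(i)] the teacher, with any scale of the hidden weights and any regularization parameter;
\item[(ii)] the student with $\xi=0$ and any $J,\lambda_1,\lambda_2$.
\end{itemize}
These hyperparameters may depend arbitrarily on $h,d,n,N$ and $p$.
\end{theorem}

\noindent\textbf{Discussion:} Consider a parity of $k\ge3$ hidden directions, and ignore logarithms. If $n\ge d^{k-1}$, the second term in \eqref{eq:cond} is at most the first. Then throughout the range
\[
\sqrt{d^{k/2}/n}\ \ll\ 1-2p\ \ll\ \sqrt{d^{k}/n},
\]
the student is nearly perfect while the optimally regularized teacher is no better than a coin. At a constant noise level, the student needs $d^{(2k-1)/3}$ labels while the teacher needs $d^k$. Part (ii) of Theorem~\ref{thm:chance} shows that the gain is due to the teacher's soft labels: training the hidden layer on the given labels alone does not produce it.

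\medskip
Theorem~\ref{thm:chance} is proved in Appendix~\ref{app:chance}. The proof of Theorem~\ref{thm:one} has four \textbf{key steps}.

\noindent\textbf{Step 1 (Appendix~\ref{app:probe}).} Up to scale, the teacher's logit is $\rho g_k$ plus a noise polynomial of norm about $\sqrt{d^k/n}$. When $n\rho^2\ll d^k$, the noise determines its sign.

\noindent\textbf{Step 2 (Appendix~\ref{app:square}).} The teacher's residuals are almost orthogonal to quadratics on the batch. So in computing $\Gamma$, we may replace $q_i$ by $\sigma(f_{\rm T}(x_i))$. With $\xi=9/5$, the target then becomes $\varphi(f_{\rm T}(x_i))$, where
\begin{equation}\label{eq:phi}
\varphi(s):=\tfrac95\,\sigma(s/2-\log2)-\tfrac45\,\sigma(s)=\tfrac15+\tfrac1{60}s^2+O(|s|^3).
\end{equation}
The linear term has cancelled. In effect, the student is trained on the teacher's \emph{confidence} $f_{\rm T}^2$.

\noindent\textbf{Step 3 (Appendix~\ref{app:spike}).} The noise spreads its energy almost evenly over all directions, while the signal does not. Hence $\Gamma$ is, up to scale, a multiple of the identity plus $\rho^2M$ plus an error that is small under \eqref{eq:cond}.

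\noindent\textbf{Step 4 (Appendix~\ref{app:finish}).} Weight decay removes the multiple of the identity. The gradient steps then align the hidden weights with $U$, and the head faces an $r$-dimensional problem.

\begin{remark}[\textbf{The Role of the Cross-Entropy Loss}]\label{rem:sq}
Suppose instead that the teacher is the least-squares fit in $\cP_k$, and that its raw outputs are mixed with the labels. By the normal equations, $\Gamma$ is then the same for every $\xi$. So the hidden layer is the one obtained with $\xi=0$, which Theorem~\ref{thm:chance} shows to be useless.
\end{remark}

\section{Repeated Self-Distillation}\label{sec:rep}
\textbf{Setting:} Now let $h$ be any non-constant measurable function, with $r$ as small as possible. For a proper subspace $S$ of $\mathrm{span}(U)$, expand $g$ in Hermite polynomials in coordinates adapted to $S\oplus S^\perp$. Let $k(S)$ be the least positive degree in the $S^\perp$ variables that occurs. The \emph{leap exponent} is
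\[
k^*=\max\big(2,\ \max_Sk(S)\big).
\]
It is finite, because $k(\cdot)$ is finite and upper semicontinuous on a compact set of subspaces.

\medskip
\noindent\textbf{Teacher and Student Models:} We maintain a learned subspace $\hat S$, initially $\{0\}$, with orthogonal projection $\hat P$. As before, $\delta=N^{-6}$ and $\xi=9/5$. A generation has a degree parameter $j\ge2$, draws a fresh batch, and does the following.
\begin{enumerate}
\item Compute $f_0=\Probe(\hat P\Omega,\delta)$ and subtract its predictions from the labels: replace each $y_i$, $i\le N$, by $y_i-\tanh(f_0(x_i)/2)$.
\item On these labels, train the teacher $\Probe\big((\hat P+\delta(I-\hat P))\Omega,\ \delta^{2j+1}\big)$ and form the targets $t_i$ of \eqref{eq:t}.
\item Repeat steps 1 and 2 on the same inputs, with the $n$ observed labels replaced by fair coin flips. Call the resulting targets $t_i^\circ$.
\item Train the student's hidden layer on $t_i-t_i^\circ+\frac12$, with $\lambda_1=1$ and $J=\lceil\log d\rceil$, projecting the weights onto $\hat S^\perp$ throughout. Enlarge $\hat S$ by the left singular vectors of $W$ whose singular values exceed $d^{-C}$.
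\end{enumerate}
After the last generation, we output $f_{\rm S}=\Probe(\hat P\Omega,\delta)$, trained on one more batch.

The second term in \eqref{eq:cond} comes from each example interacting with itself in $f_{\rm T}^2$. This contribution does not depend on the labels, so the control teacher in step 3 cancels it.

\begin{theorem}[\textbf{Every Target at Every Noise Level}]\label{thm:rep}
There is a schedule of at most $r$ generations, with degrees at most $k^*$ and depending only on $h$, such that the following holds. If
\[
n\rho^2\ge d^{k^*/2}\Lambda^C,
\]
then $\mathrm{err}(f_{\rm S})\le\varepsilon$ with probability $1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:rep}. To see that the rate is the right one, fix a proper subspace $S$ of $\mathrm{span}(U)$. Draw the remaining hidden directions uniformly from $S^\perp$, and let $\E_1$ refer to $n$ examples from the resulting model. Let $\E_0$ refer to the model with $\E[y\mid x]=\rho\,\E[g\mid x_S]$, where $x_S$ is the projection of $x$ onto $S$. A learner with small enough error would distinguish the two models on held-out labels.

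\begin{proposition}[\textbf{Low-Degree Lower Bound}]\label{prop:ld}
Let $j=k(S)\ge2$, and suppose $n\rho^2\tau^{j/2-1}=o(d^{j/2})$. If $F$ is a sum of square-integrable functions of at most $\tau$ examples each, then $|\E_1F-\E_0F|\le o(1)\sqrt{\mathrm{Var}_0F}$.
\end{proposition}
\noindent This is the standard calculation \cite{kwb,dlb} with the dependence on $\rho$ made explicit; see Appendix~\ref{app:ld}. For polylogarithmic $\tau$, it is the usual evidence that no polynomial-time algorithm improves on Theorem~\ref{thm:rep} by more than logarithmic factors when $\max_Sk(S)\ge2$. It is not an unconditional hardness proof.

\section{Conclusion}
We showed that the soft labels of a teacher with chance-level accuracy can contain what a student needs in order to find the right features. Anti-learning the given labels exposes this information, and repeating the process reaches the conjectured computational limit for every multi-index classifier.

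Our results have limitations. The inputs are Gaussian, the activation is a polynomial, and training is layer-wise from a vanishing initialization with precisely set hyperparameters. The width is a large polynomial in $d$. So is the number of synthetic inputs, unless the noise rate is very close to $1/2$. Theorem~\ref{thm:rep} uses steps beyond the objective \eqref{eq:sd}, and we do not know whether plain SD attains the same rate at constant noise. Theorem~\ref{thm:chance} concerns our training procedure and not every form of gradient descent. Finally, we have not tested whether this mechanism operates in networks used in practice.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Notation and Standard Facts}\label{app:facts}
We write $\poly$ for a factor at most $d^{O(1)}$. This exponent, like all implied constants, does not depend on $C$. We write $\zeta$ for any quantity bounded by $\poly\,d^{-C/2}$, so $\zeta=o(1)$ when $C$ is large. Put $\kappa=2n/N$. By \eqref{eq:N},
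\begin{equation}\label{eq:kappa}
N\ge d^C\qquad\text{and}\qquad 2/N\le\kappa\rho\le2d^{-C}.
\end{equation}

We use the following facts about a polynomial $P$ of degree $e=O(1)$.
\begin{itemize}
\item Gaussian hypercontractivity gives $\|P\|_{L^s}\le(s-1)^{e/2}\|P\|$ for $s\ge2$. Hence $\|P\|=O(\E|P|)$.
\item For a unit vector $u$, $\|\partial_uP\|\le\sqrt e\,\|P\|$.
\item In any orthonormal coordinates, $\|P\|$ is within a factor $\poly$ of the Euclidean norm of its monomial coefficients. Indeed, the change of basis between monomials and Hermite polynomials has bounded entries in both directions.
\end{itemize}

For a subspace $S$ of dimension at most $r$, let $\cV(S,j)$ be the set of $P\in\cP_D$ of degree at most $j$ in the $S^\perp$ variables. It is spanned by Hermite polynomials in adapted coordinates and has dimension $O(d^j)$. Note that $\cV(\{0\},k)=\cP_k$.

The \emph{representer} of a label vector $y\in\R^N$ is the polynomial $\hat g\in\cP_D$ such that
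\[
\ip{\hat g}{P}=\frac1n\sum_{i=1}^Ny_iP(x_i)\qquad\text{for all }P\in\cP_D.
\]
Let $\omega_l$ be the columns of $\Omega$, and define $R:\R^m\to\cP_D$ by $Ra=\sum_la_l\psi(\ip{\omega_l}{\cdot}+1)$. With probability $1-o(1)$, the following hold for each of the $O(1)$ batches. We work on this event.
\begin{itemize}
\item[(G1)] $|\E_NP-\E P|\le\zeta\|P\|$ for all $P\in\cP_{4D}$. In particular, $\E_NP^4=O(\|P\|^4)$ for $P\in\cP_D$.
\item[(G2)] The representers of the observed labels and of the coin flips have norm at most $\rho\,\poly$.
\item[(G3)] $R$ is onto, with singular values in $[1/\poly,\poly]$. The singular values of $\Omega$ lie in $[1,\poly]$.
\end{itemize}
For (G1), the squared deviations over an orthonormal basis have total expectation at most $\dim\cP_{4D}/N$; apply Markov's inequality. For (G2), use $\E\|\hat g\|^2\le\rho^2+\dim\cP_D/n$ and $n\rho^2\ge1$. For (G3), the coefficient of the monomial $x^\nu$ in $\psi(\ip\omega x+1)$ is $\psi^{(|\nu|)}(1)\,\omega^\nu/\nu!$, a nonzero constant times $\omega^\nu$. By the argument for (G1), the empirical Gram matrix of the monomials $\omega^\nu$ is within a factor $2$ of its expectation when $m$ is a large power of $d$. This gives both claims.

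\section{Proof of Theorem~\ref{thm:one}}
We state the lemmas for a general subspace $S$, since Theorem~\ref{thm:rep} needs them in that form.

\subsection{Step 1 in Detail}\label{app:probe}
Given hidden weights $W$, let $\Phi:\R^m\to\cP_D$ send $a$ to the network $\sum_la_l\psi(\ip{w_l}{\cdot}+1)$. Put
\[
L=\Phi\Phi^*(\Phi\Phi^*+4\lambda I)^{-1}.
\]
This is a self-adjoint contraction of $\cP_D$.

\begin{lemma}[\textbf{The Probe Is Almost Linear}]\label{lem:lin}
Let the labels be real numbers with $\|\hat g\|\le\rho\,\poly$. For any $W$ and $\lambda>0$, the output $f=\Phi a$ of $\Probe(W,\lambda)$ satisfies $\|f\|\le4\kappa\|\hat g\|$, $\lambda\|a\|^2\le2$, and
\[
f=\kappa L(\hat g-e)\quad\text{for some }e\in\cP_D\text{ with }\|e\|\le\rho\zeta.
\]
Moreover, the vector $(\tanh(f(x_i)/2))_i$ has representer $f/\kappa+e$.
\end{lemma}
\begin{proof}
Up to a constant, the objective is
\[
F(a)=\E_N\log\cosh(f/2)-\tfrac\kappa4\ip{\hat g}f+\tfrac\lambda2\|a\|^2,\qquad F(0)=0.
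\]
Since $\log\cosh(s/2)\ge s^2/8-s^4/192$, (G1) shows that the first term is at least $\|f\|^2/16$ whenever $\|f\|\le s_0$, a small constant. By \eqref{eq:kappa}, $4\kappa\|\hat g\|<s_0$. Thus $F>0$ whenever $4\kappa\|\hat g\|<\|f\|\le s_0$. By convexity, $F\le0$ on the segment from $0$ to the minimizer, so the minimizer has $\|f\|\le4\kappa\|\hat g\|$. Then $F\le0$ also gives $\lambda\|a\|^2\le2$.

Define $e$ by $\E_N[2\tanh(f/2)P]=\ip{f+\kappa e}P$ for all $P\in\cP_D$; this is the last claim. Since $|2\tanh(s/2)-s|\le|s|^3/12$, (G1) and H\"older's inequality give $\kappa\|e\|\le\zeta\|f\|+O(\|f\|^3)$. By \eqref{eq:kappa}, $\|e\|\le\rho\zeta$. Finally, $\nabla F=0$ reads $\Phi^*(f+\kappa e-\kappa\hat g)+4\lambda a=0$. Apply $\Phi$ and solve for $f$.
\end{proof}

\begin{lemma}[\textbf{What the Probe Fits}]\label{lem:fit}
Let $W=A\Omega$, where $A$ is symmetric, $\|A\|\le1$, and $A$ preserves $S$ with singular values at least $1/\poly$ there. Let $\theta\in(0,1)$ and $\lambda=\theta^{2j+1}$. Suppose either that $A=\theta I$ on $S^\perp$, or that $j=0$ and $A$ has norm at most $\theta$ on $S^\perp$. Then
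\[
\|L-\Pi_{\cV(S,j)}\|\le\poly\sqrt\theta.
\]
Further, for labels as in Lemma~\ref{lem:lin} and all $P\in\cV(S,j)$,
\begin{equation}\label{eq:res}
\big|\E_N[(q-\sigma(f))P]\big|\le\poly\sqrt\theta\,\|P\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{\cV(S,j)}$. We have $(\Phi a)(x)=(Ra)(Ax)$. In an eigenbasis of $A$ adapted to $S$, substituting $Ax$ for $x$ multiplies each monomial by a scalar. Its modulus is at least $\theta^j/\poly$ for monomials in $\cV(S,j)$, and at most $\theta^{j+1}$ for the others. By (G3), every $P\in\cV(S,j)$ therefore equals $\Phi a_P$ with $\|a_P\|\le\poly\,\theta^{-j}\|P\|$, and $\|(I-\Pi)\Phi\|\le\poly\,\theta^{j+1}$.

The operator $T=(\Phi\Phi^*+4\lambda I)^{-1}\Phi$ has norm at most $1/(4\sqrt\lambda)$. Since $(I-L)P=4\lambda Ta_P$, we get $\|(I-L)\Pi\|\le\poly\sqrt\lambda\,\theta^{-j}$. Since $L=T\Phi^*$, we get $\|L(I-\Pi)\|\le\poly\,\theta^{j+1}/\sqrt\lambda$. Adding these proves the first claim. By stationarity, the left side of \eqref{eq:res} is $\lambda|\ip a{a_P}|\le\sqrt{2\lambda}\,\|a_P\|$, which proves the second.
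\end{proof}

\subsection{Step 2 in Detail}\label{app:square}
For $P,Q\in\cP_D$, define the symmetric matrix
\[
\B(P,Q)=\E\big[P(x)Q(x)(xx^\top-I)\big].
\]
By hypercontractivity, $\|\B(P,Q)\|=O(\|P\|\|Q\|)$.

\begin{lemma}[\textbf{Anti-Learning Leaves the Square}]\label{lem:square}
Let the labels be as in Lemma~\ref{lem:lin}. Let the teacher $f$ be the probe of Lemma~\ref{lem:fit} with $j\ge2$ and $\theta=\delta$. Put $\hat G=\Pi_{\cV(S,j)}\hat g$. For $\xi=9/5$, we have $\bar t=\frac15+o(1)$ and
\[
\Big\|\Gamma-\frac{\kappa^2}{60}\B(\hat G,\hat G)\Big\|\le\kappa^2\rho^2\zeta.
\]
\end{lemma}
\begin{proof}
We have $\sigma(s/2-\log2)=\frac13+\frac s9+\frac{s^2}{108}+O(|s|^3)$ and $\sigma(s)=\frac12+\frac s4+O(|s|^3)$, uniformly on $\R$. This gives \eqref{eq:phi}. Also,
\[
t_i=\varphi(f(x_i))-\tfrac45\big(q_i-\sigma(f(x_i))\big).
\]
Fix a unit vector $v$ and put $P_v=\ip vx^2-\E_N\ip vx^2$. Then $P_v\in\cV(S,j)$, $\|P_v\|=O(1)$, $\E_NP_v=0$ and $v^\top\Gamma v=\E_N[tP_v]$. By \eqref{eq:phi}, \eqref{eq:res} and (G1),
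\begin{align*}
v^\top\Gamma v&=\tfrac1{60}\E_N[f^2P_v]+O(\|f\|^3)+O(\poly N^{-3})\\
&=\tfrac1{60}v^\top\B(f,f)v+O\big(\zeta\|f\|^2+\|f\|^3+\poly N^{-3}\big).
\end{align*}
By Lemma~\ref{lem:lin} and \eqref{eq:kappa}, the error is at most $\kappa^2\rho^2\zeta$. Lemmas~\ref{lem:lin} and~\ref{lem:fit} give $\|f-\kappa\hat G\|\le\kappa\rho\zeta$, so replacing $f$ by $\kappa\hat G$ costs another $\kappa^2\rho^2\zeta$. The same computation with the constant $1$ in place of $P_v$ gives the claim on $\bar t$.
\end{proof}

\subsection{Step 3 in Detail}\label{app:spike}
\begin{lemma}\label{lem:mat}
Let $Q(x)$ be a $d_1\times d_2$ matrix of polynomials of degree $O(1)$, with $d_1\le d$ and $d_2\le\poly$. Suppose $\E(u^\top Q(x)v)^2\le s^2$ for all unit vectors $u,v$. Let $(x_i,y_i)$ be i.i.d.\ with $x_i$ standard Gaussian and $|y_i|\le1$. For every $I\subseteq\{1,\dots,n\}$,
\[
\E\Big\|\sum_{i\in I}\big(y_iQ(x_i)-\E[y_iQ(x_i)]\big)\Big\|\le\Lambda^{O(1)}s\sqrt{n(d_1+d_2)}.
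\]
\end{lemma}
\begin{proof}
For independent centered $d_1\times d_2$ matrices $Y_i$, \cite[Theorem I]{tropp} gives
\[
\E\Big\|\sum_iY_i\Big\|\le O(\log(d_1+d_2))\Big(\sqrt V+\big(\E\max_i\|Y_i\|^2\big)^{1/2}\Big),
\]
where $V=\max(\|\sum_i\E Y_iY_i^\top\|,\|\sum_i\E Y_i^\top Y_i\|)$. Summing the hypothesis over an orthonormal basis gives $V\le n(d_1+d_2)s^2$. The polynomial $\|Q(x)\|_F^2$ has mean at most $d_1d_2s^2$. Hypercontractivity with exponent of order $\log n$ then gives $\E\max_i\|Y_i\|^2\le\Lambda^{O(1)}d_1d_2s^2$. Finally, $d_1\le n$.
\end{proof}

Fix $S$, an integer $j\ge2$ and a subspace $\cW\subseteq\cV(S,j)$, all independent of the batch. Let $K_x\in\cW$ be the reproducing kernel, so that $\ip{K_x}P=P(x)$ for $P\in\cW$. Let $\B_\perp$ be the compression of $\B$ to $S^\perp$, and put
\[
\Delta=\frac1{n^2}\sum_{i=1}^n\B_\perp(K_{x_i},K_{x_i}).
\]
Note that $\Delta$ does not depend on the labels.

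\begin{lemma}[\textbf{The Square Reveals the Hidden Directions}]\label{lem:spike}
Let $\hat g$ be the representer of the observed labels, $\hat G=\Pi_\cW\hat g$ and $G=\Pi_\cW g$. With probability $1-o(1)$,
\begin{equation}\label{eq:off}
\big\|\B_\perp(\hat G,\hat G)-\rho^2\B_\perp(G,G)-\Delta\big\|\le\Lambda^{O(1)}\Big(\frac{d^{j/2}}n+\rho\sqrt{\frac dn}\Big).
\end{equation}
For coin-flip labels, the same holds with $\rho$ replaced by $0$. If $S=\{0\}$ and $\cW=\cP_j$, then $\E\Delta=\mu I$ for a number $\mu=\mu(d,j,n)$, and with probability $1-o(1)$,
\begin{equation}\label{eq:diag}
\|\Delta-\mu I\|\le\Lambda^{O(1)}d^{j-1/2}n^{-3/2}.
\end{equation}
\end{lemma}
\begin{proof}
By Markov's inequality, it suffices to bound expectations. Let $u,v\in S^\perp$ be unit vectors. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
u^\top\B(P,Q)v=\ip{\partial_uP}{\partial_vQ}+\ip{\partial_vP}{\partial_uQ}+\ip{\partial_u\partial_vP}Q+\ip P{\partial_u\partial_vQ}.
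\end{equation}
Each derivative lowers the degree in the $S^\perp$ variables by one. Hence for $P,Q\in\cW$,
\begin{equation}\label{eq:semi}
|u^\top\B(P,Q)v|=O\big([P]\,\|Q\|\big),\qquad[P]:=\sup_{u\in S^\perp,\,\|u\|=1}\|\partial_uP\|+\|\Pi_{\cV(S,j-2)}P\|.
\end{equation}
We also use the following observation. For a linear functional $\chi$ on $\cW$, the polynomial $x\mapsto\chi(K_x)$ has $L^2$ norm equal to the norm of $\chi$.

The polynomials $Z_i=y_iK_{x_i}-\rho G$, $i\le n$, are independent and centered. Write $Z_I=\sum_{i\in I}Z_i$. For a fixed $P\in\cW$, apply Lemma~\ref{lem:mat} to $Q(x)=\B_\perp(P,K_x)$. By \eqref{eq:semi} we may take $s=O([P])$, so
\begin{equation}\label{eq:a}
\E\|\B_\perp(P,Z_I)\|\le\Lambda^{O(1)}[P]\sqrt{nd}.
\end{equation}
Next, apply Lemma~\ref{lem:mat} to the matrix of the bilinear form $(u,H)\mapsto\ip{\partial_uK_x}H$ on $S^\perp\times\cV(S,j-1)$. Here $s=O(1)$ and $d_2=O(d^{j-1})$. This bounds the first term of $[Z_I]$. The second term has mean square at most $n\dim\cV(S,j-2)$. Thus
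\begin{equation}\label{eq:b}
\E\big([Z_I]\big)\le\Lambda^{O(1)}\sqrt{nd^{j-1}}.
\end{equation}

Since $\hat G=\frac1n\sum_{i\le n}y_iK_{x_i}$ and $y_i^2=1$,
\[
n^2\big(\B_\perp(\hat G,\hat G)-\Delta\big)=n(n-1)\rho^2\B_\perp(G,G)+2(n-1)\rho\,\B_\perp\Big(G,\sum_iZ_i\Big)+\sum_{i\ne i'}\B_\perp(Z_i,Z_{i'}).
\]
We have $[G]=O(1)$, so by \eqref{eq:a} the middle term has expected norm at most $\Lambda^{O(1)}n\rho\sqrt{nd}$. The last term equals $4\,\E_I\B_\perp(Z_I,Z_{I^c})$ for a uniformly random subset $I$. Since $Z_I$ and $Z_{I^c}$ are independent, \eqref{eq:a} and \eqref{eq:b} bound its expected norm by $\Lambda^{O(1)}nd^{j/2}$. Dividing by $n^2$ proves \eqref{eq:off}.

Now let $S=\{0\}$ and $\cW=\cP_j$. Then $\E\Delta$ commutes with all orthogonal matrices, so it equals $\mu I$. By \eqref{eq:ibp},
\[
|u^\top\B(K_x,K_x)v|=O\big(\|\partial_uK_x\|^2+\|\partial_vK_x\|^2+\|\Pi_{\cP_{j-2}}K_x\|^2\big).
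\]
For any linear map $T$ on $\cW$, $\E\|TK_x\|^2$ is the squared Hilbert--Schmidt norm of $T$. The three maps above have norm $O(1)$ and rank $O(d^{j-1})$. So the polynomial $x\mapsto u^\top\B(K_x,K_x)v$ has $L^1$ norm $O(d^{j-1})$, and hence $L^2$ norm $O(d^{j-1})$. Lemma~\ref{lem:mat} with $y_i\equiv1$ gives \eqref{eq:diag}.
\end{proof}

\subsection{Step 4 in Detail}\label{app:finish}
We first record a continuity fact. Write $\hat S\approx S$ if the orthogonal projections onto these subspaces differ by $o(1)$ in operator norm. In that case $\hat S=OS$ for an orthogonal matrix $O$ with $\|O-I\|=o(1)$. Approximating $h$ in $L^2$ by a Lipschitz function shows that $\|g\circ O-g\|=o(1)$. Therefore
\begin{equation}\label{eq:cont}
\big\|\Pi_{\cV(\hat S,j)}g-(\Pi_{\cV(S,j)}g)\circ O^\top\big\|=o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose $D\ge\max(k,3)$ with $\|g-\Pi_{\cP_D}g\|^2\le\varepsilon/2$.

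\emph{The hidden layer.} The polynomial $g_k$ is orthogonal to $\cP_{k-1}$, so \eqref{eq:ibp} gives $\B(g_k,g_k)=M$. Apply Lemmas~\ref{lem:square} and~\ref{lem:spike} with $S=\{0\}$, $j=k$ and $\cW=\cP_k$. Set
\[
\lambda_1=1+\kappa^2\mu/60.
\]
By \eqref{eq:cond}, for large $C$,
\[
\Gamma+(1-\lambda_1)I=\frac{\kappa^2\rho^2}{60}(M+E),\qquad\|E\|=o(1).
\]
By Assumption~\ref{asm}, $M=UM_0U^\top$ for a fixed positive definite matrix $M_0$. Let $\hat S$ be the span of the top $r$ eigenvectors of $M+E$. The Davis--Kahan theorem gives $\hat S\approx\mathrm{span}(U)$.

By \eqref{eq:W}, $W=A\Omega$ with $A=(M+E)^J/\|(M+E)^J\Omega\|_F$. By (G3), $\|A\|\le1$. Since $J=\lceil\log d\rceil$, the eigenvalues of $A$ on $\hat S$ are at least $1/\poly$. On $\hat S^\perp$, their moduli are at most $(o(1))^J=d^{-\omega(1)}$.

\emph{The head.} Lemma~\ref{lem:fit} now applies with $j=0$ and $\theta=d^{-C}$. Let $\Pi=\Pi_{\cV(\hat S,0)}$, and let $\hat g'$ be the representer of the second batch. Lemmas~\ref{lem:lin} and~\ref{lem:fit} give $\|f_{\rm S}-\kappa\Pi\hat g'\|\le\kappa\rho\zeta$. This batch is independent of $\hat S$, so
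\[
\E\big[\|\Pi\hat g'-\rho\,\Pi g\|^2\,\big|\,\hat S\big]\le\dim\cV(\hat S,0)/n=O(1/n)=o(\rho^2).
\]
By \eqref{eq:cont} with $S=\mathrm{span}(U)$, we have $\|\Pi g-g\|\le\|\Pi_{\cP_D}g-g\|+o(1)$. Since $|g|=1$, we conclude that with probability $1-o(1)$,
\[
\mathrm{err}(f_{\rm S})\le\|f_{\rm S}/(\kappa\rho)-g\|^2\le\varepsilon/2+o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:chance}}\label{app:chance}
Both procedures are rotation-equivariant in distribution, so we may take $U$ uniformly random. In both, the output is a probe whose operator $L$ is independent of the probed batch, given $U$. Let $x$ be the test point and $K_x$ the reproducing kernel of $\cP_D$. If $LK_x=0$, then $f(x)=0$, which counts as an error. Otherwise, put
\[
H=LK_x/\|LK_x\|,\qquad\gamma=\sqrt n\,\rho\,\ip gH .
\]
Set $\gamma=0$ when $LK_x=0$.

\medskip
\noindent\textbf{It suffices to show that $\gamma\to0$ in probability.} By Lemma~\ref{lem:lin}, $f(x)$ has the sign of
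\[
\frac1{\sqrt n}\sum_{i=1}^ny_iH(x_i)-\sqrt n\,\ip eH.
\]
The last term has modulus at most $\sqrt{n\rho^2}\,\zeta=o(1)$. Given $(U,L,x)$, the summands are i.i.d.\ with mean $\gamma/\sqrt n$, second moment $1$ and third absolute moment $O(1)$. If $\gamma\to0$, the Berry--Esseen theorem shows that the normalized sum is conditionally asymptotically $\mathcal N(0,1)$. So $\Pr(g(x)f(x)>0)\le\frac12+o(1)$.

\medskip
\noindent\textbf{Part (i).} Here $H$ is independent of $U$. Since $g$ is scale-invariant, it is a function on the sphere. Its spherical harmonic components $g^{(j)}$ vanish for $j<k$, because a harmonic of degree $j$ extends to a homogeneous polynomial of degree $j$. Let $\bar H$ be the conditional expectation of $H$ given the direction of its argument. Let $N_j$ be the dimension of the space of harmonics of degree $j$; it increases with $j$, and $N_k=\Theta(d^k)$. Schur orthogonality gives
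\[
\E_U\ip gH^2=\sum_{j\ge k}\frac{\|g^{(j)}\|^2\|\bar H^{(j)}\|^2}{N_j}\le\frac1{N_k}.
\]
Thus $\E\gamma^2=O(n\rho^2/d^k)\to0$.

\medskip
\noindent\textbf{Part (ii).} If the labels of the first batch were coin flips, $H$ would be independent of $U$, and $\gamma\to0$ would follow as in (i). So it suffices to show contiguity: any sequence of events determined by $(U,L,x)$ whose probability tends to $0$ under coin flips also has probability tending to $0$ under the real labels.

Let $n_\pm$ be the number of labels equal to $\pm1$ in the first batch. For $\xi=0$, the matrix $\Gamma$ depends on the labeled examples only through $n_+$ and the two matrices $\sum_{y_i=\pm1}x_ix_i^\top$. Put $z_i=U^\top x_i$ and
\[
\mathcal T=\Big(n_+,\ \sum_{y_i=1}z_iz_i^\top,\ \sum_{y_i=-1}z_iz_i^\top\Big).
\]
In each class, the components of the inputs orthogonal to $U$ form a Gaussian matrix independent of the $z_i$ and the labels. Its law is invariant under orthogonal transformations of the sample index. So the conditional law of $(U,L,x)$ given $\mathcal T$ is the same in the two models, and we need only prove contiguity for $\mathcal T$, which has fixed dimension.

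In both models, $n_+$ is $\mathrm{Binomial}(n,1/2)$. Condition on a value in $[n/3,2n/3]$ and consider the independent sums
\[
Y_\pm=n_\pm^{-1/2}\sum_{y_i=\pm1}(z_iz_i^\top-I_r).
\]
We use the local limit theorem \cite[Theorem 19.1]{br}. It states that for i.i.d.\ vectors with finite nondegenerate covariance, if some convolution power has a bounded density, then the densities of the centered and normalized sums converge uniformly to the Gaussian density. It applies to $zz^\top$ for Gaussian $z$, since the Wishart density with at least $r+1$ degrees of freedom is bounded. It also applies when $z$ is conditioned on $h(z)=1$ or on $h(z)=-1$, since these laws are at most twice the Gaussian law.

Under coin flips, the densities of $Y_\pm$ are therefore eventually bounded below on each compact set. Under the real labels, condition further on the true classes. At least half of the summands of $Y_\pm$ then come from one fixed law, so the densities of $Y_\pm$ are uniformly bounded above. Finally, $z$ given $y=\pm1$ has density $1\pm\rho h$ with respect to the Gaussian law. Since $k\ge3$, $Y_\pm$ has mean zero and bounded variance, and so it is tight. These three facts give contiguity.\qed

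\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
\textbf{The ideal chain.} For a proper subspace $S$ of $\mathrm{span}(U)$, put $j=\max(2,k(S))$. Let $\cW(S)$ be the orthogonal complement of $\cV(S,0)$ in $\cV(S,j)$, and let $G_S=\Pi_{\cW(S)}g$.

The Hermite degrees of $G_S$ in the $S^\perp$ variables either all equal $j$ or all lie in $\{1,2\}$. In both cases, $\ip{G_S}{\partial_u\partial_vG_S}=0$ for $u,v\in S^\perp$. So by \eqref{eq:ibp},
\[
M_S:=\B_\perp(G_S,G_S)=2\,\E\big[\nabla_\perp G_S\,\nabla_\perp G_S^\top\big],
\]
where $\nabla_\perp$ is the gradient in the $S^\perp$ variables. The range of $M_S$ lies in $\mathrm{span}(U)\cap S^\perp$. The matrix $M_S$ is a sum of positive semidefinite contributions, one for each total Hermite degree up to $D$. Hence its range grows with $D$ and is eventually constant. By the definition of $k(S)$, the eventual range is nonzero.

Put $S_0=\{0\}$, and let $S_{s+1}$ be $S_s$ plus the eventual range of $M_{S_s}$. This chain reaches $\mathrm{span}(U)$ in at most $r$ steps. In the coordinates $U^\top x$, it depends only on $h$. Generation $s$ uses the degree $j_s=\max(2,k(S_s))\le k^*$. Take $D\ge\max(k^*,3)$ so large that all these ranges are attained and $\|g-\Pi_{\cP_D}g\|^2\le\varepsilon/2$.

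\medskip
\noindent\textbf{One generation.} Suppose $\hat S\approx S_s$ at the start of generation $s$, and condition on the earlier generations. Let $\cW$ be the orthogonal complement of $\cV(\hat S,0)$ in $\cV(\hat S,j_s)$. Let $\hat g$ be the representer of the fresh labels.

By Lemmas~\ref{lem:lin} and~\ref{lem:fit}, the residual labels of step 1 have a representer within $\rho\zeta$ of $\hat g-\Pi_{\cV(\hat S,0)}\hat g$. Its projection onto $\cV(\hat S,j_s)$ is within $\rho\zeta$ of $\Pi_\cW\hat g$. Put $G=\Pi_\cW g$. Lemma~\ref{lem:square}, \eqref{eq:off} and the bound $n\rho^2\ge d^{j_s/2}\Lambda^C$ show that the matrix $\Gamma$ of the targets $t_i$, compressed to $\hat S^\perp$, equals
\[
\frac{\kappa^2}{60}\Big(\rho^2\B_\perp(G,G)+\Delta+o(\rho^2)\Big).
\]
For the control targets $t_i^\circ$, the same argument gives $\frac{\kappa^2}{60}(\Delta+o(\rho^2))$, with the \emph{same} $\Delta$. The matrix $\Gamma$ is linear in the targets and is unchanged when a constant is added to them. The targets in step 4 have mean $\frac12+o(1)$. By \eqref{eq:cont}, $\B_\perp(G,G)=M_{S_s}+o(1)$. So step 4 iterates the matrix
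\[
\frac{\kappa^2\rho^2}{60}(M_{S_s}+E),\qquad\|E\|=o(1).
\]

The nonzero eigenvalues of $M_{S_s}$ are fixed constants. As in Appendix~\ref{app:finish}, we can therefore write $W=W_1+W_2$ with $\|W_2\|=d^{-\omega(1)}$. Here $W_1$ has the rank of $M_{S_s}$, its nonzero singular values are at least $1/\poly$, and its range is $\approx\mathrm{range}(M_{S_s})$. By Weyl's inequality and Wedin's theorem, the singular vectors selected in step 4 span a subspace $\approx\mathrm{range}(M_{S_s})$. They are orthogonal to $\hat S$, so the enlarged subspace is $\approx S_{s+1}$. All this holds with probability $1-o(1)$.

\medskip
\noindent\textbf{The output.} By induction, $\hat S\approx\mathrm{span}(U)$ after the last generation. The argument for the head in Appendix~\ref{app:finish}, with $A=\hat P$ and $\theta=\delta$, gives $\mathrm{err}(f_{\rm S})\le\varepsilon/2+o(1)$.\qed

\section{Proof of Proposition~\ref{prop:ld}}\label{app:ld}
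Let $V$ be the random frame of hidden directions in $S^\perp$, let $g_V$ be the resulting target, and put $g_0=\E[g_V\mid x_S]$, which does not depend on $V$. The likelihood ratio of one example is $1+u_V$, where
\[
u_V=\frac{\rho y\,(g_V-g_0)}{1+\rho yg_0},\qquad
\E_0[u_Vu_{V'}]=\rho^2\,\E\,\frac{(g_V-g_0)(g_{V'}-g_0)}{1-\rho^2g_0^2},
\]
with the convention $0/0=0$. Given $x_S$, the function $g_V-g_0$ has variance $1-g_0^2$ and only Hermite components of degree at least $j$. Hence $|\E_0[u_Vu_{V'}]|\le\rho^2\|V^\top V'\|^j$.

Expand the likelihood ratio of the sample into products of the $u_V$ over subsets of examples. These terms are orthogonal under $\E_0$, and those with more than $\tau$ factors are orthogonal to $F$. Let $V'$ be an independent copy of $V$. Then $\E\|V^\top V'\|^s\le(O(s)/d)^{s/2}$ for all $s\ge1$. By Cauchy--Schwarz,
\[
\frac{(\E_1F-\E_0F)^2}{\mathrm{Var}_0F}\le\sum_{s=1}^\tau\binom ns\rho^{2s}\,\E\|V^\top V'\|^{js}\le\sum_{s=1}^\tau\Big(O(1)\,\frac{n\rho^2s^{j/2-1}}{d^{j/2}}\Big)^s=o(1).
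\]
This proves the proposition.\qed

\end{document}
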